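# HOW MANY FIXED POINTS FORCE A SATURATED LINEAR NETWORK TO CONVERGE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Botelho proved that a Brain-State-in-a-Box map $x\mapsto\sigma(Wx)$ of $[0,1]^n$ with finitely many fixed points has at most $3^n-2^n+1$ of them. We ask how many of these must be given up before the network can oscillate. When the self-connections are at least $1+a$, the answer is $\exp\Theta(an\log(1/a))$, uniformly for $a$ between $\sqrt{(\log n)/n}$ and a small constant. Below this order every orbit is eventually fixed, and at this order there are open sets of chaotic networks. The necessary loss is exponential in $n$ for integer matrices and subexponential for real matrices.

## 1. INTRODUCTION

The Brain-State-in-a-Box model [1] updates the activities of $n$ neurons by applying a matrix $W=[w_{ij}]$ and truncating the result to a cube. Its use as a memory requires many fixed points, and also requires that inputs settle at fixed points. Botelho [2] studied the first requirement on $[0,1]^n$. She showed that a finite set of fixed points has at most $3^n-2^n+1$ elements, characterized the networks attaining this bound, and examined the local stability of their fixed points. The second requirement is not automatic, since saturated linear networks can be chaotic [3].

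Known convergence theorems start from conditions on the weights. For symmetric matrices, under a restriction on the spectrum, one can use an energy function ([6], [7]). Without symmetry, the usual hypothesis is a form of diagonal dominance. The closest result to ours is that of Takahashi and Chua [10], for continuous-time cellular networks. It gives convergence when the comparison matrix of $W-\mathrm{Id}$, with diagonal entries $w_{ii}-1$ and other entries $-|w_{ij}|$, is a nonsingular M-matrix. In [4] and [9], inequalities on the parameters of a delayed network yield both $3^n$ equilibria and convergence. We know of no earlier result that derives convergence from a nearly maximal count of fixed points.

Call the difference between $3^n-2^n+1$ and the number of fixed points the *deficit* of the network. Let $D(n,a)$ be the least deficit of a network that has a non-convergent orbit and satisfies $w_{ii}\ge 1+a$ for all $i$. We prove that there is a constant $a_*>0$ such that

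$$\log D(n,a)=\Theta\big(an\log(1/a)\big)\qquad\text{for }\sqrt{(\log n)/n}\le a\le a_* .$$

The lower bound (Theorem 3.1) needs neither symmetry nor diagonal dominance. It also gives a bound on the periods of an arbitrary network in terms of its deficit alone (Corollary 3.2). The upper bound (Theorem 4.1) comes from an explicit construction. The absence of a bias in the model of [2] is essential: with a bias, losing $4n$ fixed points already permits an attracting cycle (Remark 4.1).

## 2. BASIC DEFINITIONS AND NOTATION

Let $\mathbf N=\{1,\dots,n\}$, $\mathcal H=[0,1]^n$ and $\sigma(t)=\min(1,\max(0,t))$. A network is the map $T(x)=\sigma(Wx)$ of $\mathcal H$, where $\sigma$ acts on each coordinate. We write $\mathbf O$ for the origin, $\mathbf 1$ for the vector of ones and $e_i$ for the standard basis vectors. The norm is the maximum norm, and inequalities between vectors or matrices are entrywise.

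For disjoint $I,J\subset\mathbf N$, the *face* of type $(I,J)$ consists of the points with $x_i=0$ on $I$, $x_i=1$ on $J$, and $0<x_i<1$ on the *free set* $F=\mathbf N\setminus(I\cup J)$. The $3^n-2^n$ faces with $J\neq\emptyset$ are called *non-adjacent*. If $T$ has finitely many fixed points, then each non-adjacent face contains at most one, and the only other fixed point is $\mathbf O$ [2, Proposition 2.1].

**Definition 2.1.** Suppose that $T$ has finitely many fixed points. A non-adjacent face without a fixed point is *vacant*. The *deficit* is the number of vacant faces,
$$\delta=3^n-2^n+1-\#\mathrm{Fix}(T).$$
Every statement about $\delta$ includes the condition that $\mathrm{Fix}(T)$ is finite.

**Definition 2.2.** An orbit $x(t)=T^t(x)$ is *eventually fixed* if it is constant for large $t$. The network is *chaotic* if an iterate of $T$ has a compact invariant set on which it is conjugate to the one-sided shift on two symbols.

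A chaotic network has positive topological entropy and infinitely many periodic orbits.

**Remark 2.1.** If $w_{ii}\le1$ for some $i$, then $\delta\ge2^{n-1}$.

Indeed, suppose that the vertices $y$ and $y+e_i$ are both fixed. Then $(Wy)_i\le0$ and $(Wy)_i+w_{ii}\ge1$, so $w_{ii}=1$ and $(Wy)_i=0$. The whole edge between them is then fixed, which is excluded. Each of the $2^{n-1}$ such pairs therefore contains a vacant vertex.

When all $w_{ii}>1$, put $a_i=w_{ii}-1$ and define $C$ by $c_{ii}=0$ and $c_{ij}=-w_{ij}/a_i$ for $j\ne i$. Then

$$T(x)_i=\sigma\big(x_i+a_i(x_i-(Cx)_i)\big).\tag{2.1}$$

A point of the face of type $(I,J)$ is fixed exactly when

$$(Cx)_i\ge0\ \text{ on } I,\qquad (Cx)_i\le1\ \text{ on } J,\qquad (Cx)_i=x_i\ \text{ on } F.\tag{2.2}$$

In particular, for a vertex $y\ne\mathbf O$ with $y_i=0$,

$$(Cy)_i\notin(0,1)\ \Longrightarrow\ \text{the edge from } y \text{ to } y+e_i \text{ is vacant.}\tag{2.3}$$

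**Remark 2.2.** In examples we count fixed points as follows. Suppose that $(Wx)_i=x_i+d_i(x_i-g_i(x))$, with $d_i>0$ and $g_i$ linear, and that no principal minor of $W-\mathrm{Id}$ vanishes. Then each face has at most one fixed point. By Brouwer's theorem, the closure of a face contains a *test point* $y$ with $y_j=\sigma(g_j(y))$ for all $j\in F$. If

$$g_i(y)>0\ \text{ for } i\notin J\qquad\text{and}\qquad g_i(y)<1\ \text{ for } i\notin I,\tag{2.4}$$

then $y$ lies in the face and is fixed. Since the inequalities are strict, the face keeps a fixed point under small changes of $W$.

The next proposition adapts to discrete time the comparison of upper and lower bounds that is customary under diagonal dominance (cf. [4], [9]).

**Proposition 2.1.** *Suppose that all $w_{ii}>1$. For an orbit $x(t)$, let $\Delta_j=\limsup x_j(t)-\liminf x_j(t)$ and $\Delta=\max_j\Delta_j$.*

1. *If $\Delta>0$, the orbit has limit points $u,v$ with $\|C(v-u)\|\ge\|v-u\|=\Delta$.*
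2. *If $\|C(v-u)\|<\|v-u\|$ for all distinct $u,v$ in the closure of the orbit, then the orbit is eventually fixed.*

*Proof.* (1) Choose $i$ with $\Delta_i=\Delta$, and let $\ell=\limsup x_i(t)$. Some limit point $v$ satisfies $(Cv)_i\ge v_i=\ell$. Otherwise, by compactness, there is $\varepsilon>0$ such that, for large $t$, the inequality $x_i(t)>\ell-\varepsilon$ implies $(Cx(t))_i<x_i(t)$. By (2.1), $x_i(t)$ would then be eventually nondecreasing, contrary to $\Delta_i>0$. Likewise, some limit point $u$ satisfies $(Cu)_i\le u_i=\liminf x_i(t)$. These two points have the required property.

(2) By (1), the orbit converges to a fixed point $x^*$. If $(Cx^*)_i\ne x_i^*$, then $(Wx^*)_i\notin[0,1]$, so $x_i(t)=x_i^*$ for large $t$. Discard an initial segment so that this holds for all $t$ and all such $i$.

Suppose that the remaining orbit is not constant. Take the last $t$ at which $\|x(t)-x^*\|$ is maximal, and a coordinate $i$ attaining this norm. Then $(Cx^*)_i=x_i^*$, so the hypothesis gives $|(Cx(t))_i-x_i^*|<|x_i(t)-x_i^*|$. By (2.1), $|x_i(t+1)-x_i^*|\ge|x_i(t)-x_i^*|$, contrary to the choice of $t$. $\square$

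If $\delta=0$, then Remark 2.1 and (2.3), applied to $y=e_k$ and $y=\mathbf 1-e_i$, give $C\ge0$ and $\|C\|<1$. Thus every orbit of a network with the maximum number of fixed points is eventually fixed.

## 3. NETWORKS WITH A NEARLY MAXIMUM NUMBER OF FIXED POINTS

Put $c_0=10^{-5}$. We make no attempt to optimize constants.

**Theorem 3.1.** *Let $0<a\le1/2$. Suppose that $w_{ii}\ge1+a$ for at least $n/2$ indices $i$, and that*
$$\delta<(1/a)^{\lfloor c_0an\rfloor}.$$
*Then every orbit of $T$ is eventually fixed.*

The following example shows that the theorem reaches beyond the M-matrix condition. Let $n\ge3$, $K=4n$ and $d=(n-2)K+1$. With indices modulo $n$, put $w_{ii}=d+1$, $w_{i,i+1}=2$, and $w_{ij}=-K$ otherwise. The comparison matrix has all row sums equal to $-1$, so it is not an M-matrix.

The symmetric part of $W-\mathrm{Id}$ is positive definite, so Remark 2.2 applies with $d_i=d$. Here $g_i<1$ on $\mathcal H$. If a test point of a non-adjacent face has $g_i(y)\le0$ with $i\notin J$, then $y_j\le2/K$ for $j\ne i,i+1$, whence $J=\{i+1\}$. A free index $j\ne i$ would have $y_j\ge(K-2)/d>2/K$, so $F\subset\{i\}$. Thus $\delta\le2n$, and the theorem applies for large $n$.

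We turn to the proof. Its main point is that a neuron can leave the value $0$ only in a step after which a fixed proportion of all neurons are at $0$, and similarly for the value $1$.

If $c_0an<1$, then $\delta=0$, a case already settled. The three lemmas below therefore assume only

$$0<a\le\tfrac12,\qquad an\ge10^5,\qquad \delta<a^{-c_0an}.\tag{3.1}$$

This gives $\delta<2^{c_0n}$, so $C$ is defined by Remark 2.1.

**Lemma 3.1.** *We have $\|C\|<2$. If $0\ne z\in\mathbf C^n$ and $|z_j|\le\|z\|/2$ for at least $n/4$ indices $j$, then $\|Cz\|<\|z\|$.*

*Proof.* Fix $i$ and put $m=\lfloor n/20\rfloor$, so that $2^m>\delta+1$. Let $Q$ consist of $m$ indices $j\ne i$ with the smallest values of $|c_{ij}|$, and let $\rho=\sum_{j\in Q}|c_{ij}|$.

Let $y^\pm$ be the vertex whose ones are at $\{j:\pm c_{ij}>0\}$. Varying its coordinates in $Q$ produces $2^m$ vertices $y$ with $y_i=0$, and changes $(Cy)_i$ by at most $\rho$. By (2.3), one of these vertices has $(Cy)_i\in(0,1)$. Hence $(Cy^+)_i<1+\rho$ and $(Cy^-)_i>-\rho$, which gives $\sum_j|c_{ij}|<1+2\rho$.

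A set $Y$ of at least $n/4$ indices contains $4m$ indices other than $i$, so $\sum_{j\in Y}|c_{ij}|\ge4\rho$. Therefore
$$\sum_{j\notin Y}|c_{ij}|+\frac12\sum_{j\in Y}|c_{ij}|<1.$$
Both assertions follow, the first by taking $Y=\mathbf N$. $\square$

To treat the values $0$ and $1$ together, we add an index $0$. Let $\widehat C$ be $C$ bordered by a zero row and by the column $c_{i0}=1-\sum_{j\in\mathbf N}c_{ij}$. Then

$$\widehat C\,(0,x)=(0,Cx),\qquad \widehat C\,(1,\mathbf 1-x)=(0,\mathbf 1-Cx).\tag{3.2}$$

Let $P$ and $\widehat C^-$ be the entrywise absolute value and negative part of $\widehat C$, so that $P=\widehat C+2\widehat C^-$. The next lemma says that every negative entry is dominated by paths through any large set of neurons. The proof combines two standard devices, random selection with deletion and loop erasure.

**Lemma 3.2.** *Let $S\subset\mathbf N$ with $|S|\ge n/8$, let $\Pi$ be the coordinate projection onto $S$, and put $\kappa=a/40$. Then*
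$$\widehat C^-\le2\sum_{r\ge1}\kappa^r(P\Pi)^rP.$$

*Proof.* The series converges because $\|P\Pi\|\le2$. Fix $i\in\mathbf N$ and $k\in\mathbf N\cup\{0\}$ with $k\ne i$. Call a set *bad* if it is the free set of a vacant face. There are at most $\delta$ bad sets.

Form $F_0$ by selecting each element of $S\setminus\{i,k\}$ independently with probability $q=a/80$. Its expected size $\mu$ satisfies $\mu\ge an/800\ge125$. Put
$$F=\Big\{j\in F_0:\ \sum_{l\in F_0}P_{jl}\le\tfrac12\Big\}.$$
We estimate three probabilities.

- By Chebyshev's inequality, $|F_0|<3\mu/4$ with probability at most $16/\mu<0.13$.
- Since $P_{jj}=0$ and $\|C\|<2$, Markov's inequality shows that a selected index is deleted with conditional probability at most $4q$. Hence $|F_0\setminus F|>\mu/4$ with probability at most $16q\le0.1$.
- By (3.1), $F_0$ contains a bad set of size at least $\mu/2$ with probability at most $\delta q^{\mu/2}\le80^{-\mu/2}$.

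Thus, with probability at least $1/2$, the set $F$ is not bad. In that event,

$$c_{ik}+C_{iF}(\mathrm{Id}-C_{FF})^{-1}\widehat C_{Fk}\ge0,\tag{3.3}$$

where the inverse exists because $\|C_{FF}\|\le1/2$. For $k\in\mathbf N$, this is the condition $(Cx)_i\ge0$ of (2.2) at the fixed point with free set $F$ and $J=\{k\}$. For $k=0$, it is, by (3.2), the condition $(Cx)_i\le1$ at the fixed point with free set $F$ and $J=\mathbf N\setminus F$.

Expanding the inverse in (3.3) bounds $\widehat C^-_{ik}$ by the total $P$-weight of the walks from $i$ to $k$ that have at least one intermediate vertex and have all intermediate vertices in $F$. Each such walk is a self-avoiding path with a closed walk in $F$, possibly trivial, attached at each intermediate vertex. The closed walks in $F$ at a given vertex have total weight at most $\sum_{t\ge0}2^{-t}=2$. Hence, with probability at least $1/2$,
$$\widehat C^-_{ik}\le X:=\sum_{r\ge1}2^r\sum_{\substack{j_1,\dots,j_r\in F_0\\ \text{distinct}}}P_{ij_1}P_{j_1j_2}\cdots P_{j_rk}.$$
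Since $X\ge0$, it follows that $\widehat C^-_{ik}\le2\,\mathbb EX$. Any $r$ distinct elements of $S\setminus\{i,k\}$ are all selected with probability $q^r$, and $2q=\kappa$. This gives the stated bound. $\square$

**Lemma 3.3.** *Let $y\ge0$ be indexed by $\mathbf N\cup\{0\}$. If $y_j\ge\frac a2(\widehat Cy)_j$ for at least $n/8$ indices $j\in\mathbf N$, then $\widehat Cy\ge0$.*

*Proof.* Let $S$ be the set of these indices. In the notation of Lemma 3.2, put
$$u=\sum_{r\ge1}\kappa^r(P\Pi)^rPy,\qquad \xi=\Pi(Py+u).$$
Then $u=\kappa P\xi$ and $\Pi Py\le\xi$. Lemma 3.2 gives $Py\le\widehat Cy+4u$. Consequently,
$$\xi\le\Pi(\widehat Cy+5u)\le\tfrac2a\,y+5\kappa\,\Pi P\xi.$$

Let $\zeta$ be the positive part of $\xi-\frac4ay$. It is supported in $S$, and
$$\Pi P\xi\le\tfrac4a\,\Pi Py+\Pi P\zeta\le\tfrac4a\,\xi+\Pi P\zeta.$$
Since $20\kappa/a=1/2$, the last two displays give $\xi-\frac4ay\le10\kappa\,\Pi P\zeta$. Thus $\|\zeta\|\le20\kappa\|\zeta\|$, and so $\zeta=0$.

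It follows that $u=\kappa P\xi\le\frac1{10}Py$, and hence $\widehat Cy\ge Py-4u\ge0$. $\square$

*Proof of Theorem 3.1.* Let $S_0=\{j:a_j\ge a\}$, so that $|S_0|\ge n/2$. For $j\in S_0$ we have $a_j/(1+a_j)\ge a/2$. Lemma 3.3 therefore has the following consequence.

$(*)$ If $y\ge0$ and $\widehat Cy$ has a negative coordinate, then $y_j+a_j(y_j-(\widehat Cy)_j)\ge0$ for fewer than $n/8$ indices $j\in S_0$.

Consider an orbit $x(t)$.

*Case 1. At some step, a coordinate leaves the value $0$ or the value $1$.*

Suppose that $x_i(t)=0<x_i(t+1)$. Then $(Cx(t))_i<0$. Applying $(*)$ to $y=(0,x(t))$, we find that $x(t+1)$ has fewer than $n/8$ nonzero coordinates in $S_0$. The number of nonzero coordinates in $S_0$ can increase only at a step of this same kind. The bound therefore holds at all later times, and also at all limit points.

Any two points in the closure of the orbit of $x(t+1)$ thus vanish simultaneously on at least $n/4$ coordinates. By Lemma 3.1 and Proposition 2.1(2), the orbit is eventually fixed. If a coordinate leaves the value $1$, the same argument applies with $y=(1,\mathbf 1-x(t))$.

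*Case 2. No coordinate ever leaves $0$ or $1$.*

The orbit eventually stays in one face, with free set $F$. There it is a bounded orbit of an affine map with linear part $W_{FF}$. It suffices to show that $W_{FF}$ has no eigenvalue $\lambda\ne1$ with $|\lambda|\le1$. Indeed, the component of the orbit belonging to the eigenvalue $1$ is a bounded polynomial in $t$, and a bounded orbit of an expanding affine map is constant.

Suppose that $\lambda$ is such an eigenvalue. Extend an eigenvector $z$ by zero outside $F$, and normalize it so that $z_i=1=\|z\|$ for some $i$. For $j\in F$,
$$(Cz)_j=z_j+(1-\lambda)z_j/a_j.$$
In particular, $\operatorname{Re}(Cz)_i>1$. By Lemma 3.1, fewer than $n/4$ coordinates of $z$ vanish, so $|F\cap S_0|\ge n/4$.

The vector $y=(1,\mathbf 1-\operatorname{Re}z)$ is nonnegative and has $(\widehat Cy)_i<0$. However, for every $j\in F$,
$$y_j+a_j\big(y_j-(\widehat Cy)_j\big)=1-\operatorname{Re}(\lambda z_j)\ge0.$$
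This contradicts $(*)$. $\square$

The two corollaries below make no assumption on the self-connections.

**Corollary 3.1.** *If $W$ has integer entries and $\delta<2^{\lfloor c_0n/2\rfloor}$, then every orbit is eventually fixed.*

*Proof.* Remark 2.1 gives $w_{ii}\ge2$ for all $i$. Take $a=1/2$. $\square$

**Corollary 3.2.** *If $T$ has an orbit of least period $\tau\ge2$, then $\delta\ge(6\tau)^{\lfloor c_0n/(6\tau)\rfloor}$.*

*Proof.* Suppose not, and put $a=1/(6\tau)$. Since $\delta\ne0$, condition (3.1) holds. By Proposition 2.1(1) and Lemma 3.1, the periodic orbit has $\Delta_j>\Delta/2$ for at least $3n/4$ indices $j$.

For such $j$, the quantity $x_j-(Cx)_j$ takes both signs along the orbit, and it varies by at most $3\Delta$. By (2.1), each step moves $x_j$ by at most $3a_j\Delta$. Hence $\Delta/2\le3\tau a_j\Delta$, that is, $a_j\ge a$. Theorem 3.1 now gives a contradiction. $\square$

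In particular, if the deficit is bounded by a fixed polynomial in $n$, then all periods other than $1$ are at least a constant multiple of $n$.

## 4. OSCILLATION PROPERTIES

We now show that the exponent in Theorem 3.1 has the right order.

**Theorem 4.1.** *There is $a_*>0$ with the following property. If $0<a\le a_*$ and $n>28a^{-1}\log^2(1/a)$, then a nonempty open set of matrices, all with $w_{ii}>1+a$ for every $i$, defines chaotic networks with*
$$\log\delta\le18\,an\log(1/a)+30\,a^{-1}\log^2(1/a).$$

In the construction, asymptotic notation refers to $a\to0$ and is uniform in $n$. Put
$$M=\frac9a\log\frac1a,\qquad L=\Big\lceil\frac{aM^2}3\Big\rceil,\qquad \nu=\frac M{M+1},$$
$$\beta=\nu^L,\qquad \lambda=\nu(1-\beta),\qquad p=\frac{8a}{1+8a}.$$
Then
$$L\sim27a^{-1}\log^2(1/a),\quad \beta\sim a^3,\quad \beta L^2\to0,\quad 1-\lambda\sim1/M,\quad \lambda^{L-2}\sim\beta.$$

The network has a *ring* of $L$ fast neurons with activities $r_j$, $j\in\mathbf Z/L$, and a *pool* of $n-L$ slow neurons with activities $b_l$. Let $\bar r$ and $s$ be the mean activities of the ring and of the pool. Put
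$$h=(1+9a)s-9a\bar r,\qquad g_j=(1-\beta)r_{j-1}+\beta h.$$
Define $x'=Wx$ by
$$r_j'=r_j+M(r_j-g_j),\qquad b_l'=b_l+8a(b_l-\bar r).$$
We use these equations in the backward form

$$r_j=(1-\nu)r_j'+\nu g_j,\qquad b_l=(1-p)b_l'+p\bar r.\tag{4.1}$$

The pool equations imply

$$h=(9s'-s)/8.\tag{4.2}$$

Here $W\mathbf 1=\mathbf 1$, so this network has infinitely many fixed points. We will perturb it at the end.

The map $R$ that replaces $r_j$ by $1-r_{j+1}$ and $b_l$ by $1-b_l$ commutes with $T$, and $R^{2L}$ is the identity. Let $G$ be the face on which $r_0=0$, $r_{L-1}=1$ and all other coordinates are free. Its image $G'=RG$ is the face with $r_{L-1}=1$ and $r_{L-2}=0$. We call the step $x\mapsto T(x)$ *strict* if no coordinate of $Wx$ equals $0$ or $1$.

The next three lemmas produce a fixed point $E\in G$ and an orbit leading from $RE$ to $E$. The symmetry $R$ then closes this connection into a cycle.

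**Lemma 4.1.** *The face $G$ contains a fixed point $E$ at which the step is strict. On the free coordinates of $G$, all eigenvalues of $W$ have modulus greater than $1$.*

*Proof.* Put $s_*=\big(1+\sum_{j=0}^{L-2}(1-\beta)^j\big)^{-1}\sim1/L$. Let $E$ have all pool coordinates equal to $s_*$, and ring coordinates
$$E_j=s_*\big(1-(1-\beta)^j\big)\quad(0\le j\le L-2),\qquad E_{L-1}=1.$$
Then $\bar r=s=h=s_*$. Moreover, $g_j=E_j$ for $1\le j\le L-2$, while $g_0>0$ and $g_{L-1}<1$. This proves the first assertion.

Now consider an eigenvector of the principal submatrix on the free coordinates, extended by zero, with eigenvalue of modulus at most $1$. By (4.1), its coordinates satisfy $|b_l|\le|\bar r|$ and $|r_j|\le|g_j|$. With $\rho=\max|r_j|$, we get $|h|\le2\rho$ and $|r_j|\le|r_{j-1}|+2\beta\rho$. Since $r_0=0$, it follows that $\rho\le2\beta L\rho$. The vector is therefore zero, a contradiction. $\square$

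**Lemma 4.2.** *There is $z\in G'$ with a strict step to $E$. Near $z$, the map $T$ is the restriction of an affine isomorphism from the affine hull of $G'$ to that of $G$. At $z$,*

$$\bar r\ge0.4\,M/L,\qquad s\ge p\bar r,\qquad 1-s\ge p(1-\bar r).\tag{4.3}$$

*Proof.* Let $\eta$ have ring coordinates
$$\eta_j=\lambda^j-\mu(1-\lambda^j)\quad(0\le j\le L-2),\qquad \eta_{L-1}=0,$$
with mean $\bar\eta$, and all pool coordinates equal to $p\bar\eta$. Then $h(\eta)=-a\bar\eta/(1+8a)$. Choose $\mu$ to solve the linear equation
$$(1-\lambda)\mu=\frac{\nu\beta a}{1+8a}\,\bar\eta.$$
Then $\eta_j=\lambda\eta_{j-1}+\nu\beta h(\eta)$ for $1\le j\le L-2$. By (4.1), $W\eta$ vanishes on all free coordinates of $G$.

Since $\bar\eta=(1+o(1))M/L+O(|\mu|)$ and $\beta aM\to0$, we obtain
$$\mu\sim\beta aM^2/L\sim3\beta,\qquad \bar\eta\sim M/L,\qquad \eta_{L-2}\sim-2\beta.$$
Also $E_{L-2}\sim\beta$. Put
$$v=-E_{L-2}/\eta_{L-2}\to\tfrac12,\qquad z=E+v\eta.$$
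Then $z_0=v$, $z_{L-2}=0$ and $z_{L-1}=1$. For $0\le j<L-2$,
$$z_j-z_{j+1}\ge v\lambda^{L-2}(1-\lambda)-\beta s_*=\big(\tfrac12+o(1)\big)\frac\beta M-(1+o(1))\frac\beta L>0.$$
At $z$ we have $\bar r=s_*+v\bar\eta$, and each pool coordinate equals $(1-p)s_*+p\bar r$. Hence $z\in G'$ and (4.3) holds.

The vector $Wz$ agrees with $E$ on the free coordinates of $G$. Since $g_0(z)\to1$ and $g_{L-1}(z)\to0$, we have $(Wz)_0<0$ and $(Wz)_{L-1}>1$. Thus $T(z)=E$, and the step is strict.

Finally, consider the vectors $\xi$ with $\xi_{L-1}=0$ for which $W\xi$ vanishes on the free coordinates of $G$. By Lemma 4.1 they form a line, which is spanned by $\eta$. This line is not parallel to $G'$, because $\eta_{L-2}\ne0$. The affine map is therefore invertible. $\square$

Let $\psi$ be the inverse of the affine map in Lemma 4.2. Let $\varphi$ be the inverse of the affine self-map of the hull of $G$ that agrees with $T$ near $E$. Put $\varphi'=R\varphi R^{-1}$.

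**Lemma 4.3.** *If $x'\in G'$ satisfies (4.3), then $x=\varphi'(x')$ lies in $G'$, satisfies (4.3), and has a strict step to $x'$.*

*Proof.* Equations (4.1) hold for the pool and for $0\le j\le L-3$, with $r_{-1}=1$ and $r_{L-2}=0$. The main task is to prove that $0<h<1$ at $x$.

Let $\omega$ be the distance from $h$ to $[0,1]$. By induction on $j$, each $r_j$ is within $(j+1)\beta\omega$ of $[0,1]$. Hence $\bar r$ and $s$ are within $\beta L\omega$ of $[0,1]$. Now (4.2) gives $\omega\le(1+\beta L\omega)/8$, so $\omega\le1$.

Summing $r_j-r_j'=M(g_j-r_j)$ over $0\le j\le L-3$ gives
$$L(\bar r-\bar r')=M\big(1-r_{L-3}+O(\beta L)\big).$$
Therefore
$$-O(\beta M)\le\bar r-\bar r'\le(1+o(1))M/L.$$
Since $\bar r'\ge0.4M/L$ and $1-\bar r'\ge1/L$, we get $\bar r\le4\bar r'$ and $1-\bar r\le4(1-\bar r')$. Using (4.1), and (4.3) at $x'$, we deduce $s\le5s'$ and $1-s\le5(1-s')$. By (4.2), $0<h<1$.

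It now follows from (4.1) that all free coordinates of $x$, and all $g_j$, lie in $(0,1)$. Thus $x\in G'$, and $x$ has a strict step to $x'$. Furthermore, $r_j\ge\lambda r_{j-1}$ for $0\le j\le L-3$. Hence $r_j\ge\lambda^{j+1}$ for these $j$, and $\bar r\ge(1-o(1))M/L$. The other two inequalities of (4.3) follow from $s=(1-p)s'+p\bar r$. $\square$

*Proof of Theorem 4.1.*

*Step 1. Chaos.* We follow the idea of Marotto's snap-back repellers [8], working inside faces. By Lemma 4.1, $\varphi$ is a contraction in a suitable norm. Let $U\subset G$ be a small closed ball about $E$ in that norm.

The points $(\varphi')^t(z)$ converge to $RE$. By Lemmas 4.1–4.3, these points and their limit form a compact subset of $G'$ on which all steps are strict. For $U$ small enough, we therefore have on $U$
$$T\varphi=\mathrm{id},\qquad T^{t+1}(\varphi')^t\psi=\mathrm{id}\quad(t\ge0),$$
with all steps strict. Since $T(z)=E\ne RE$, we may also assume that $RE\notin\psi(U)$.

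Fix $t$ so large that $\chi=R^{-1}(\varphi')^t\psi$ maps $U$ into its relative interior. Then $E\notin\chi(U)$ and $T^{t+1}\chi=R^{-1}$ on $U$. With $k_0=2L(t+1)$, it follows that $T^{k_0}\chi^{2L}=\mathrm{id}$ on $U$.

For large $k$, the maps
$$\Psi_0=\varphi^k,\qquad \Psi_1=\chi^{2L}\varphi^{k-k_0}$$
are contractions of $U$ into its relative interior. They have disjoint images, and both are right inverses of $T^k$. The nested images $\Psi_{i_1}\cdots\Psi_{i_m}(U)$ thus define a Cantor set on which $T^k$ is conjugate to the shift.

Each $\Psi_i$ is a composition of finitely many inverses of affine isomorphisms that depend continuously on $W$. The conditions used are strict inequalities on compact sets. Hence all matrices near $W$ define chaotic networks.

*Step 2. The deficit.* Write $g_i=\bar r$ for the pool neurons, so that $W$ has the form in Remark 2.2 with $d_i\in\{M,8a\}$. Let $\bar x$ be the mean of all coordinates, and replace every $g_i$ by
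$$g_i^\theta=(1-2\theta)g_i+\theta\bar x.$$
The principal minors of the resulting matrix $W^\theta-\mathrm{Id}$ are polynomials in $\theta$, and they are positive at $\theta=1/2$. Choose $\theta\in(0,1/4)$ so small that none of them vanishes and Step 1 applies. All self-connections then exceed $1+a$.

Let $n'=n-L$. Consider a non-adjacent face with at least $18an'$ pool indices outside $I$ and at least $18an'$ pool indices outside $J$. At a test point, each pool coordinate outside $I$ is at least $\bar r/2$, and each one outside $J$ is at most $1-(1-\bar r)/2$. Therefore
$$s\ge9a\bar r,\qquad 1-s\ge9a(1-\bar r).$$
This gives $0\le h\le1$, so all $g_i$ lie in $[0,1]$. Since $\bar x>0$, all $g_i^\theta$ lie in $(0,1)$. By Remark 2.2, the face contains a fixed point for every matrix near $W^\theta$.

Counting the remaining faces, we obtain
$$\delta\le2\cdot3^L\sum_{l\le18an'}\binom{n'}l2^l\le2\cdot3^L\Big(\frac e{9a}\Big)^{18an'}\le2\cdot3^La^{-18an}.$$
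Since $27\log3<30$, the theorem follows for sufficiently small $a_*$. $\square$

**Corollary 4.1.** *For all large $n$ and $\sqrt{(\log n)/n}\le a\le a_*$,*
$$\frac{c_0}2\,an\log(1/a)\le\log D(n,a)\le33\,an\log(1/a).$$
*In particular, there are chaotic networks with $\delta\le\exp\big(17\sqrt n\,\log^{3/2}n\big)$.*

*Proof.* In this range $c_0an\ge1$, so Theorem 3.1 gives the lower bound. Also $a^{-1}\log(1/a)\le an/2$. For $a_*$ small enough, Theorem 4.1 therefore applies and gives the upper bound. The last assertion is the case $a=\sqrt{(\log n)/n}$. $\square$

The chaotic sets just constructed are not attracting. An attracting cycle can be obtained at the cost of about the square root of the maximum number of fixed points, even with integer weights.

**Proposition 4.1.** *For $n=2m+1\ge7$, there is an integer matrix with $\delta\le2n\,3^{m+1}$ whose network has an attracting cycle of period $2n$.*

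*Proof.* Let $K$ be a large integer. With indices modulo $n$ and $1\le l\le m$, put
$$w_{ii}=Km-1,\qquad w_{i,i+l}=-K,\qquad w_{i,i-l}=1.$$
Identifying a vertex with its set of ones, we have the strict steps
$$\{i-m,\dots,i-1\}\mapsto\{i-m,\dots,i\}\mapsto\{i-m+1,\dots,i\}.$$
These form a cycle of period $2n$ near which $T$ is locally constant.

The principal minors of $W-\mathrm{Id}$ are polynomials in $K$. At $K=1$ they are positive, because the matrix is then $(m-2)\mathrm{Id}$ plus a skew-symmetric matrix. So Remark 2.2 applies for large $K$, with $d_i=Km-2$.

Take a test point $y$ of a non-adjacent face for which neither $I$ nor $J$ contains $m$ consecutive indices. This condition excludes at most $2n\,3^{m+1}$ faces. We estimate with $n$ fixed and $K\to\infty$.

If $g_i(y)\le O(1/K)$, then $y_{i+1},\dots,y_{i+m}$ are $O(1/K)$. One of these coordinates, say $y_j$, is free, and so $g_j(y)\le O(1/K)$. Repeating this around the circle makes every coordinate $O(1/K)$, contrary to $J\ne\emptyset$. In the same way, $g_i(y)\ge1$ would make every coordinate $1-O(1/K)$. But then
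$$g_i(y)\le\frac{Km-m+O(1/K)}{Km-2}<1.$$
Thus (2.4) holds. $\square$

**Remark 4.1.** Theorem 3.1 has no analogue for the maps $\sigma(Wx+b)$, which can have $3^n$ isolated fixed points. For $n\ge2$, let $(Wx+b)_i=x_i+K(x_i-g_i(x))$, where
$$g_i(x)=\frac{\sum_{j<i}(1-x_j)+\sum_{j>i}x_j-\varepsilon}{n-1-2\varepsilon}.$$
The matrix $W-\mathrm{Id}$ is $K\,\mathrm{Id}$ plus a skew-symmetric matrix, and Remark 2.2 holds equally for affine $g_i$.

For $\varepsilon=0$, condition (2.4) can fail only if $g_i(y)=y_i\in\{0,1\}$ for some $i$. Then $y$ is $e_1+\dots+e_{i-1}$ or its complementary vertex, and no index other than $i$ is free. Hence there are at least $3^n-4n$ fixed points, and they persist for small $\varepsilon>0$. They do not depend on $K$. For large $K$, the $2n$ exceptional vertices form an attracting cycle. This is the familiar sequence of states of a twisted ring counter; see [5] for related cycles in Hopfield networks.

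## 5. CONCLUSIONS

In the model of [2], a nearly maximal number of fixed points constrains every orbit. If half of the self-connections are at least $1+a$, then oscillation requires the loss of at least $(1/a)^{\lfloor c_0an\rfloor}$ fixed points. For $\sqrt{(\log n)/n}\le a\le a_*$, this is sharp up to the constant in the exponent, and a loss of the same order already allows robust chaos.

We have not determined $D(n,a)$ for smaller $a$. In particular, we do not know whether the least deficit of an oscillating network tends to infinity with $n$ when the self-connections may be arbitrarily close to $1$. By Corollary 3.2, any nontrivial periodic orbit of a network of bounded deficit would have a period at least proportional to $n$.
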